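# WHEN IS ARTIFICIAL RANDOMIZATION UNNECESSARY? A CRITERION FOR EMPIRICAL RISK MINIMIZATION UNDER ARBITRARILY VARYING DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Suppose that a decision problem is repeated, that the state of nature changes arbitrarily between repetitions, and that each repetition yields an unbiased estimate of the risk of every available rule. The natural procedure uses at stage $k$ a rule whose estimated risk over the first $k-1$ stages is least. It is known as the plug-in rule, fictitious play, following the leader, and empirical risk minimization.

When past states are observed exactly this procedure can fail. Hannan [5] repaired it with a random perturbation, a device also used by Samuel [8]. Van Ryzin [13], [14] discovered that, with finitely many states and actions, the sampling error of the estimates can do the work of the perturbation. In [13] he assumed rank conditions on covariance matrices and asked how far they could be weakened.

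This paper determines when the unperturbed procedure succeeds, for an arbitrary family of distributions and an arbitrary bounded class of losses. Success means that the average regret tends to zero uniformly over all sequences of states. We require this for minimization to within any fixed positive tolerance, and also when rules are withdrawn from the class. Theorem 4.2 shows that the following three conditions are together necessary and sufficient:

1. a one-sided uniform law of large numbers holds;
2. no two rules and two states form a nearly noiseless game of matching pennies;
3. the matrix of risks contains no arbitrarily long "trap," a triangular pattern defined in Section 4.

For a boundedly dominated family the third condition follows from the first, and the criterion also holds for exact minimization over fixed subclasses. Apart from overfitting, matching pennies is then the only way in which the procedure can fail.

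Theorem 5.1 gives a rate. If the densities are bounded by $K$, the class has dimension $d$, and the second condition holds in a linear form, the total regret over $N$ stages is $O((dKN\log N)^{1/2})$. Theorem 5.1.1 shows that only the logarithm can be improved. Theorem 6.1 answers Van Ryzin's question in its original setting: his rank conditions can be deleted altogether.

For a single distribution the second and third conditions hold automatically, and Theorem 4.2 becomes a sequential form of the "key theorem" of Vapnik and Chervonenkis [15]. For varying distributions with bounded densities, Block, Rakhlin and Shetty [2] analyzed empirical risk minimization when one fixed member of the class is the true regression function. Work without that assumption uses other procedures. Examples are the covering method of Blanchard [1] and the Gaussian perturbation of Voitovych, Block, Rakhlin and Shetty [16], whose regret is $d(KN)^{1/2}$ up to logarithms. Those papers allow nature to react to the data, which we do not, so their results and Theorem 5.1 do not contain each other. For finitely many actions, particular kinds of added independent noise are studied in [4], [6] and [12]. Here nothing is added, and the noise is whatever the experiment supplies.

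The main tools are a resampling inequality, which replaces the Berry–Esseen argument of [13], and an argument that builds a trap out of the procedure's own decisions on many time scales.

**2. Preliminaries.**

2.1. *The problem.* Let $\mathcal P$ be a family of probability measures on a measurable space $\mathcal X$. Let $\mathcal F$ be a class of measurable functions $f:\mathcal X\to[0,1]$. To settle measurability, assume that $\mathcal F$ has a separable metric in which $f\mapsto f(x)$ is continuous for each $x$. Countable classes and finite-dimensional classes qualify.

The observations $X_1,X_2,\dots$ are independent, with an arbitrary unknown nonrandom sequence of laws $P_1,P_2,\dots\in\mathcal P$. At stage $k$ the statistician selects $t_k=t_k(X_1,\dots,X_{k-1})\in\mathcal F$.

In a learning problem, $f(x)$ is the loss of a predictor on the example $x$. In a compound problem, $f$ stands for a component rule to be applied to $X_k$, and $f(X_k)$ is an unbiased estimate of that rule's risk.

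2.2. *Notation.* Write $Pu=\int u\,dP$. If $u$ is a random function, it is held fixed in this integral. Put
$$S_k(u)=\sum_{i\le k}u(X_i),\qquad \sigma_P(u)=\iint|u(x)-u(y)|\,dP(x)\,dP(y),\qquad \sigma_k=\sigma_{P_k}.$$
The seminorm $\sigma_P$ measures noise, and
$$P|u-Pu|\le\sigma_P(u).\tag{2.1}$$
A *difference* is a function $f-g$ with $f,g\in\mathcal F$. The indicator of $A$ is $[A]$, and $\|\cdot\|$ is the Euclidean norm. Let
$$D_N=\sup_{P_1,\dots,P_N\in\mathcal P}E\sup_{f\in\mathcal F}\sum_{k\le N}\{P_kf-f(X_k)\}.$$
We use the following consequence of the Efron–Stein inequality. A function of $N$ independent variables which changes by at most 1 when one variable is changed has variance at most $N$.

2.3. *Leader procedures.* One uniformly best rule would make any class trivially manageable. As in [15], we therefore require success on subclasses too. In a sequential problem the restriction may be imposed at any stage; compare the "dying experts" of [9].

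Let $\mathcal F\supset\mathcal G_1\supset\mathcal G_2\supset\cdots$ be nonrandom and nonempty, and let $\lambda\ge0$. A *$\lambda$-leader procedure* is a sequence of measurable selections with
$$t_k\in\mathcal G_k,\qquad S_{k-1}(t_k)\le\inf_{\mathcal G_k}S_{k-1}+\lambda .$$
It is *exact* if $\lambda=0$. Ties may be broken in any way.

Put $\Phi_k=\inf_{\mathcal G_k}S_k$ and $\Phi_0=0$. The total regrets in loss and in risk are
$$W_N=\sum_{k\le N}t_k(X_k)-\Phi_N,\qquad R_N=E\sum_{k\le N}t_k(X_k)-\inf_{f\in\mathcal G_N}\sum_{k\le N}P_kf .$$
Thus $R_N/N$ is the regret function of compound decision theory. Directly from the definitions,
$$R_N\le EW_N\le R_N+D_N.\tag{2.2}$$
Since $\Phi_k$ is nondecreasing,
$$W_k-W_{k-1}\le1.\tag{2.3}$$

Let $V_N(\lambda)$ be the supremum of $EW_N$ over all states, subclasses and $\lambda$-leader procedures. Let $V_N^0\le V_N(0)$ be the supremum restricted to exact procedures on a fixed finite subclass.

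**3. A resampling inequality.** The first lemma says that the difference of two near-minimizers carries little noise. Caponnetto and Rakhlin [3] obtained an asymptotic statement of this kind for identically distributed observations and Donsker classes. We need a finite-sample inequality free of both restrictions.

LEMMA 3.1. *Let $Y_1,\dots,Y_s,Z$ be independent, with $Y_j$ distributed as $Q_j$. For $f\in\mathcal G\subset\mathcal F$ let $S(f)=c(Z,f)+\sum_jf(Y_j)$, where $c$ is bounded, measurable in $Z$ and continuous in $f$. Let $\hat f,\hat g\in\mathcal G$ be measurable functions of $(Y,Z)$, and let $\tau_j\in[0,1]$ satisfy $\sum\tau_j\le T$. Put*
$$G=E\{S(\hat f)+S(\hat g)-2\inf_{\mathcal G}S\},\qquad D(\tau)=E\sup_{f\in\mathcal G}\sum_j\tau_j\{Q_jf-f(Y_j)\}.$$
*Then*
$$E\sum_j\tau_j\,\sigma_{Q_j}(\hat f-\hat g)\le\{8(1+T)\}^{1/2}\{G+2D(\tau)\}.\tag{3.1}$$

PROOF. Form a random set $J$ by including each $j$ independently with probability $\tau_j$. Obtain $S'$ from $S$ by replacing $Y_j$, $j\in J$, with independent copies $Y_j'$. Then $\inf S'$ has the law of $\inf S$. Also
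$$E\{S'(\hat f)\mid Y,Z\}=S(\hat f)+\sum_j\tau_j\{Q_j\hat f-\hat f(Y_j)\},$$
and likewise for $\hat g$. Hence
$$E|S'(\hat f)-S'(\hat g)|\le E\{S'(\hat f)+S'(\hat g)-2\inf S'\}\le G+2D(\tau).\tag{3.2}$$

Let $u=\hat f-\hat g$ and condition on $(Y,Z,J)$. Then $S'(\hat f)-S'(\hat g)$ is a constant plus $\sum_{j\in J}u(Y_j')$. Its mean absolute value is at least $\frac12E|\sum_{j\in J}\xi_j|$, where $\xi_j=u(Y_j')-u(Y_j'')$ for further independent copies $Y_j''$.

The $\xi_j$ are independent and symmetric. Khintchine's inequality for random signs, $E|\sum\pm z_j|\ge2^{-1/2}\|z\|$ (see [10]), and the Schwarz inequality give, for nonempty $J$,
$$\tfrac12E\Big|\sum_{j\in J}\xi_j\Big|\ge8^{-1/2}E\Big(\sum_{j\in J}\xi_j^2\Big)^{1/2}\ge(8|J|)^{-1/2}\sum_{j\in J}\sigma_{Q_j}(u).$$
By Jensen's inequality, $E\{|J|^{-1/2}\mid j\in J\}\ge(1+T)^{-1/2}$. Average over $J$ and $(Y,Z)$ and compare with (3.2). ∎

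LEMMA 3.2. *Suppose $D_N=o(N)$. For $B,\zeta>0$ there is an integer $s_0(B,\zeta)$ with the following property. Let $n\ge s\ge s_0$, and let $\hat f,\hat g\in\mathcal G\subset\mathcal F$ be functions of $X_1,\dots,X_n$ such that $E\{S_n(\hat f)+S_n(\hat g)-2\inf_{\mathcal G}S_n\}\le B$. Then*
$$E\sum_{n-s<k\le n}\sigma_k(\hat f-\hat g)\le\zeta s .$$

PROOF. Apply Lemma 3.1 to the last $s$ observations, with $Z=(X_1,\dots,X_{n-s})$ and $\tau_j=\kappa/s$, where $1\le\kappa\le s$. The left side divided by $s$ is at most $4B\kappa^{-1/2}+8\kappa^{1/2}D_s/s$. Choose first $\kappa$ and then $s_0$ large. ∎

LEMMA 3.3. *Suppose $D_N=o(N)$. For each $\gamma>0$ there is an integer $r$ such that, for every $P\in\mathcal P$, the class $\mathcal F$ can be partitioned into at most $r$ sets of $L_1(P)$-diameter at most $3\gamma$.*

PROOF. Let $s=s_0(2,\gamma)$, take $P_1=\dots=P_s=P$, and put $\psi(\mathcal G)=E\min_{\mathcal G}S_s\in[0,s]$. Suppose that $\mathcal G$ has $2^s$ members whose mutual $\sigma_P$-distances exceed $\gamma$.

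Split $\mathcal G$ into equal halves $\mathcal G'$ and $\mathcal G''$. The minimizers of $S_s$ over the two halves are always more than $\gamma$ apart. Lemma 3.2 therefore forces
$$\psi(\mathcal G')+\psi(\mathcal G'')-2\psi(\mathcal G)>2 .$$
So passing to one of the halves increases $\psi$ by more than 1. Doing this $s$ times gives a contradiction.

Consequently $\mathcal F$ is covered by fewer than $2^s$ balls of $\sigma_P$-radius $\gamma$. Subdivide them so that $Pf$ varies by at most $\gamma$ on each piece, and use (2.1). ∎

**4. Main theorems.** An *$\epsilon$-trap of length $L$* is a sequence $(Q_1,f_1),\dots,(Q_L,f_L)$ in $\mathcal P\times\mathcal F$ such that
$$Q_if_i\ge Q_if_j+\epsilon\qquad\text{whenever }i<j .$$
Thus the $i$th state punishes the $i$th rule relative to every later rule. The conditions are as follows.

(C₁) $D_N=o(N)$.

(C₂) For each $\epsilon>0$ there is a $\gamma>0$ such that no difference $u$ and no $P,Q\in\mathcal P$ satisfy
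$$Pu>\epsilon,\qquad Qu<-\epsilon,\qquad \sigma_P(u)<\gamma,\qquad\sigma_Q(u)<\gamma .$$

(C₃) For each $\epsilon>0$ the lengths of $\epsilon$-traps are bounded.

Condition (C₃) involves only the risks. It is a one-sided relative of finite eluder dimension [7]. It holds whenever the risk functions $P\mapsto Pf$ are totally bounded in the supremum norm, and in particular when $\mathcal P$ or $\mathcal F$ is finite.

THEOREM 4.1. *If* (C₁), (C₂) *and* (C₃) *hold, then $V_N(\lambda)=o(N)$ for every $\lambda\ge0$.*

PROOF. Fix $\epsilon\in(0,1)$, and choose $L$ so that there is no $\epsilon$-trap of length $L$. Consider any states, subclasses and $\lambda$-leader procedure. Call $n$ a *record* if
$$W_n-W_j>4\epsilon(n-j)\qquad\text{for all }0\le j<n .$$
This is the familiar device of the rising sun lemma. The running maximum of $W_n-4\epsilon n$ increases only at records, and by (2.3) it increases by at most 1. Hence
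$$EW_N\le4\epsilon N+\sum_{n\le N}\Pr\{n\text{ is a record}\}.\tag{4.1}$$

We shall prove the following assertion. For each integer $b\ge1$ there is an integer $s=s(b)>b$, not depending on the states, subclasses or procedure, such that for every $n>s$, outside an event of probability at most $\epsilon/L$,

(4.2) *if $n$ is a record, then some $k\in(n-s,n]$ satisfies $P_kt_k\ge P_kt_j+\epsilon$ for all $j\in(n-b,n]$.*

Grant this for the moment. Put $s_1=1$ and $s_{l+1}=s(s_l)$, and let $n>s_L$. Suppose that $n$ is a record and that none of the $L-1$ exceptional events occurs. Put $k_1=n$, and let $k_{l+1}\in(n-s_{l+1},n]$ be given by (4.2) with $b=s_l$. Since $k_1,\dots,k_l$ all lie in $(n-s_l,n]$, the pairs $(P_k,t_k)$ for $k=k_L,k_{L-1},\dots,k_1$ form an $\epsilon$-trap of length $L$. This is impossible.

Thus each $n>s_L$ is a record with probability at most $\epsilon$. By (4.1), $V_N(\lambda)\le5\epsilon N+s_L$, which proves the theorem.

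It remains to establish (4.2). Write $I=(n-s,n]$ and $H=\{t_j:n-b<j\le n\}$.

(i) *At a record, the members of $H$ are near-minimizers in a common class.* For $f=t_j\in H$,
$$S_n(f)\le\inf_{\mathcal G_j}S_{j-1}+\lambda+b\le\Phi_n+\lambda+b.\tag{4.3}$$
If $n$ is a record then $W_n>W_{n-b}$, so $\Phi_n<\Phi_{n-b}+b$. Therefore
$$S_n(f)\le\inf_{\mathcal G_{n-b}}S_n+\lambda+2b\qquad(f\in H\subset\mathcal G_{n-b}).$$

Fix $j,l\in(n-b,n]$. Apply Lemma 3.2 in the class $\mathcal G_{n-b}$. When $n$ is a record take $(\hat f,\hat g)=(t_j,t_l)$. Otherwise take $\hat f=\hat g$ within 1 of the infimum. For any $\zeta>0$ and $s\ge s_0(2\lambda+4b,\zeta)$ we obtain
$$E\Big\{[n\text{ is a record}]\sum_{k\in I}\sigma_k(t_j-t_l)\Big\}\le\zeta s.\tag{4.4}$$

(ii) *Choice of $s$.* Let $\epsilon'=\epsilon/b$, and let $\gamma$ correspond to $\epsilon'$ in (C₂). Choose $s$ so large that $\lambda+b\le\epsilon s/3$ and that, outside an event of probability at most $\epsilon/L$,
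$$\sum_{k\in I}\{t_k(X_k)-P_kt_k\}\le\epsilon s/3,\qquad\sup_{f\in\mathcal F}\sum_{k\in I}\{P_kf-f(X_k)\}\le\epsilon s/3,\tag{4.5}$$
and, if $n$ is a record,
$$\sum_{k\in I}\sigma_k(f-g)\le\gamma\epsilon's\qquad\text{for all }f,g\in H.\tag{4.6}$$

Such an $s$ exists. The two variables in (4.5) have means $0$ and at most $D_s=o(s)$, and variances at most $s$, so Chebyshev's inequality applies. By (4.4), the probability of a record at which (4.6) fails is at most $b^2\zeta/(\gamma\epsilon')$, and $\zeta$ is at our disposal.

From now on let $n$ be a record at which (4.5) and (4.6) hold.

(iii) *One member of $H$ is nearly the worst throughout $I$.* Let $f^*\in H$ maximize $\sum_{k\in I}P_kf$. Take $f\in H$ and put $u=f-f^*$.

By (4.6), $\sigma_k(u)<\gamma$ for all but at most $\epsilon's$ indices in $I$. By (C₂), either $P_ku\le\epsilon'$ at all of these indices or $P_ku\ge-\epsilon'$ at all of them. So one of the sums $\sum_I(P_ku)^+$ and $\sum_I(P_ku)^-$ is at most $2\epsilon's$. By the choice of $f^*$, the first sum does not exceed the second. Summing over $f\in H$ gives
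$$\sum_{k\in I}\max_{f\in H}P_kf\le\sum_{k\in I}P_kf^*+2\epsilon s.\tag{4.7}$$

(iv) *Conclusion.* Since $f^*\in\mathcal G_{n-s}$, we have $\Phi_{n-s}\le S_{n-s}(f^*)$. Together with (4.3) and (4.5), this yields
$$4\epsilon s<W_n-W_{n-s}\le\sum_{k\in I}\{t_k(X_k)-f^*(X_k)\}+\lambda+b\le\sum_{k\in I}P_k(t_k-f^*)+\epsilon s .$$
By (4.7), $\sum_{k\in I}\{P_kt_k-\max_{f\in H}P_kf\}>\epsilon s$. Some term exceeds $\epsilon$, and (4.2) follows. ∎

THEOREM 4.1.1. (a) *In every problem, $V_N^0\ge\frac12D_N-3N^{2/3}$.*

(b) *If* (C₂) *fails for $\epsilon$, then $V_N^0\ge\epsilon(N-1)/4$.*

(c) *If* (C₁) *holds and* (C₃) *fails for $\epsilon$, then $V_N(\lambda)\ge\epsilon N$ for every $\lambda>0$.*

PROOF. The states may be randomized in advance, since an average does not exceed a supremum.

(a) Choose $P_1,\dots,P_N$ and a finite class $\mathcal G$ such that
$$E\max_{f\in\mathcal G}\sum_j\{P_jf-f(X_j)\}\ge D_N-1 .$$
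Let $\bar P=N^{-1}\sum P_j$. For each $j$ prepare an independent list of observations from $P_j$ whose first entry is $X_j$. At each of $N$ stages choose a list uniformly at random and take its next unused entry. The resulting $Y_1,\dots,Y_N$ are independent with law $\bar P$.

Each list is used once on average, and is used at least once with probability $q=1-(1-1/N)^N\ge\frac12$. Hence
$$E\Big\{\sum_k(\bar Pf-f(Y_k))\,\Big|\,X_1,\dots,X_N\Big\}=q\sum_j\{P_jf-f(X_j)\}.$$

Partition $\mathcal G$ into at most $r=\lceil N^{1/3}\rceil$ nonempty slices, on each of which $\bar Pf$ varies by at most $1/r$. Let $Z_l$ be the maximum of $\sum_k(\bar Pf-f(Y_k))$ over the $l$th slice. Jensen's inequality and $\operatorname{Var}Z_l\le N$ give
$$\tfrac12(D_N-1)\le E\max_lZ_l\le\max_lEZ_l+(rN)^{1/2}.$$
Any procedure on the $l$th slice has expected total loss at least $N$ times the least value of $\bar Pf$ on that slice. Therefore it has $EW_N\ge EZ_l-N/r$, and (a) follows.

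(b) Let $u=f-g$, $P$ and $Q$ violate (C₂) with a given $\gamma$, and use the class $\{f,g\}$. Put $y_k=\sum_{i\le k}P_iu$. Nature chooses the states as follows:

- if $y_{k-1}\le-\epsilon/2$, then $P_k=P$;
- if $y_{k-1}\ge\epsilon/2$, then $P_k=Q$;
- otherwise $P_k$ is drawn from $\{P,Q\}$ so that $P_ku$ has mean zero.

Each step of $y_k$ exceeds $\epsilon$ in size, so the third case never occurs twice in succession.

Compare $t_k(X_k)$ with $\frac12(f+g)(X_k)$. In the third case the expected excess is zero. Given the states, (2.1) gives $E|S_{k-1}(u)-y_{k-1}|\le N\gamma$. So in the first two cases $S_{k-1}(u)$ has the sign of $y_{k-1}$, except with probability at most $2N\gamma/\epsilon$. When it does, the leader is the worse rule under $P_k$. The expected excess in these cases is thus at least $\epsilon/2-2N\gamma/\epsilon$.

Since $\Phi_N\le\frac12S_N(f+g)$, we get $EW_N\ge\epsilon(N-1)/4-2N^2\gamma/\epsilon$. Let $\gamma\to0$.

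(c) Fix $N$ and $\gamma$, and start from a very long $\epsilon$-trap. Retain its first pair. Use Lemma 3.3 to partition $\mathcal F$ into cells of $L_1$-diameter at most $\gamma$ under the first state, and keep only those later pairs whose functions lie in the most populous cell. Repeat with the first of the pairs kept, and so on. The number of cells is bounded independently of the state, so we obtain an $\epsilon$-trap $(P_i,f_i)_{i\le N+1}$ with
$$P_i|f_j-f_l|\le\gamma\qquad\text{whenever }i<j,l.\tag{4.8}$$

Use these states and $\mathcal G_k=\{f_k,\dots,f_{N+1}\}$. Take $t_k=f_k$ whenever the tolerance $\lambda$ permits, and an exact leader otherwise. By (4.8) and Markov's inequality, $\Pr\{t_k\ne f_k\}\le N^2\gamma/\lambda$. Comparison with $f_{N+1}$ gives $EW_N\ge R_N\ge\epsilon N-N^3\gamma/\lambda$. Let $\gamma\to0$. ∎

Call $\mathcal P$ *boundedly dominated* if its members have densities at most $K<\infty$ with respect to one probability measure $\mu$.

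THEOREM 4.2. *For any $\mathcal P$, any $\mathcal F$ and any $\lambda>0$,*
$$V_N(\lambda)=o(N)\quad\text{if and only if}\quad(\mathrm C_1),\ (\mathrm C_2)\text{ and }(\mathrm C_3)\text{ hold}.$$
*If $\mathcal P$ is boundedly dominated, or if* (C₃) *holds, the following are equivalent:*

(i) $V_N^0=o(N)$;

(ii) $V_N(\lambda)=o(N)$ *for every $\lambda\ge0$;*

(iii) (C₁) *and* (C₂) *hold.*

PROOF. By the two preceding theorems, it suffices to show that (C₁) implies (C₃) under bounded domination. If not, we have traps satisfying (4.8) for a fixed $\epsilon$ and all $N,\gamma$.

Let $p_i$ be the density of $P_i$, and put $q_j=\max_{i\le j}p_i$ and $q_0=0$. Then $p_j\le q_j-q_{j-1}+\sum_{i<j}p_i$. Hence, for $j\le N$,
$$\epsilon\le P_j|f_j-f_{N+1}|\le\int(q_j-q_{j-1})\,d\mu+N\gamma .$$
Summing gives $\epsilon N\le K+N^2\gamma$. This is false when $N>K/\epsilon$ and $\gamma$ is small. ∎

EXAMPLES. Each condition can fail while the other two hold.

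- For (C₁), take the single fair-coin measure on $\{0,1\}^{\mathbb N}$ and the coordinate functions.
- For (C₂), take two point masses and their two indicators.
- For (C₃), let $P_i$ put mass $\frac12$ on each of $0$ and $i$, and let $f_j(x)=[x=j]$, for $i,j\ge1$.

In the last example $t_k=f_k$ is an exact leader procedure on the whole class along $P_1,P_2,\dots$, and $R_N=N/2$. Thus traps can cause failure even without tolerance or withdrawals.

**5. Rates of convergence.** We use the following quantitative conditions, with $d,M,K\ge1$.

(I) For all $n$, all $x_1,\dots,x_n$ and all $c\in\mathbb R^n$, with independent random signs,
$$E\sup_{f\in\mathcal F}\Big|\sum_i\pm c_if(x_i)\Big|\le d^{1/2}\|c\| .$$

(II) $|Pu-Qu|\le M\{\sigma_P(u)+\sigma_Q(u)\}$ for every difference $u$ and all $P,Q\in\mathcal P$.

(III) $\mathcal P$ is boundedly dominated with constant $K$.

Condition (I) holds with $d$ a universal multiple of the Vapnik–Chervonenkis dimension of the subgraphs, by the entropy integral ([11], Corollary 2.2.8 and Theorem 2.6.7). By symmetrization it implies, for nonrandom $c$,
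$$E\sup_f\Big|\sum_ic_i\{f(X_i)-P_if\}\Big|\le2d^{1/2}\|c\|.\tag{5.1}$$

Condition (II) holds in two common situations.

*Overlap.* If $\int\min(dP,dQ)\ge\delta$, integrate $|Pu-Qu|\le|u-Pu|+|u-Qu|$ against $\min(dP,dQ)$. This gives
$$\delta|Pu-Qu|\le P|u-Pu|+Q|u-Qu|.\tag{5.2}$$
So pairwise overlap $\delta$ gives (II) with $M=1/\delta$, for every class $\mathcal F$.

*Noisy labels.* Let $x=(z,y)$ with $y=\pm1$, and let $\mathcal F$ consist of misclassification indicators. Suppose that $\delta\le P(y=1\mid z)\le1-\delta$ for all $P$. Every difference is odd in $y$, so $P|u-Pu|\ge2\delta P|u|$. Thus (II) holds with $M=1/(2\delta)$, however the regression function and the law of $z$ vary.

THEOREM 5.1. *There is a universal constant $C$ such that, under* (I), (II) *and* (III), *every exact leader procedure satisfies*
$$R_N\le EW_N\le C(dKN)^{1/2}\big\{M^2+\log^{1/2}(1+N/K)\big\}.$$
*If $\mathcal P$ has $m$ members, then* (I) *and* (II) *give $EW_N\le CM^2(dmN)^{1/2}$.*

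PROOF. Let $p_i$ be the density of $P_i$. Put $\Lambda_k=\sum_{i\le k}p_i$ and $\omega_k=\min\{1,K/\Lambda_{k-1}\}$, with $K/0=\infty$. We show that
$$E(W_k-W_{k-1})\le8d^{1/2}(P_k\omega_k)^{1/2}+524M^2d^{1/2}P_k(\omega_k^{1/2}).\tag{5.3}$$
This is clear for $k=1$. Otherwise put $n=k-1$, $S=S_n$, $\Lambda=\Lambda_n$ and $\hat f=t_k$. All infima below are over $\mathcal G_k$.

Define the regret caused by adding a point $x$ to the sample, and the regret caused by substituting $x$ for $X_i$:
$$b(x)=S(\hat f)+\hat f(x)-\inf_f\{S(f)+f(x)\},\qquad b_i(x)=S^{i,x}(\hat f)-\inf S^{i,x},$$
where $S^{i,x}(f)=S(f)-f(X_i)+f(x)$. Then $0\le b\le1$, $b_i\ge0$, and $W_k-W_{k-1}\le b(X_k)$.

(i) *Addition is controlled by substitution.* We claim that for each $x$ and each nonrandom probability vector $a\in\mathbb R^n$,
$$Eb(x)\le2\sum_ia_iEb_i(x)+524M^2d^{1/2}\|a\|.\tag{5.4}$$

Let $\kappa=65M^2$. The claim is trivial if $\|a\|>1/(2\kappa)$. Otherwise put $\tau_j=\kappa(a_j+1/n)$. Since $n^{-1/2}\le\|a\|$, we have
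$$\tau_j\le\|\tau\|\le2\kappa\|a\|\le1,\qquad \sum_j\tau_j=2\kappa,\qquad a_j\le\tfrac12 .$$

Let $\hat g$ minimize $S(f)+f(x)$ to within $\eta>0$, and put $u=\hat f-\hat g$. Apply Lemma 3.1 to $S^{i,x}$, with observations $X_j$, $j\ne i$, and $Z=X_i$. Since $S^{i,x}(\hat f)-S^{i,x}(\hat g)\ge b(x)-\eta-u(X_i)$, the quantity $G$ of that lemma is at most
$$2Eb_i(x)-Eb(x)+\eta+Eu(X_i).$$
By (5.1), $D(\tau)\le4\kappa d^{1/2}\|a\|$.

Average the resulting inequalities over $i$ with weights $a_i$. On the left, $\tau_j\sigma_j(u)$ receives weight $1-a_j\ge\frac12$. Because $\kappa\ge2M(8+16\kappa)^{1/2}$, we obtain
$$M\,E\sum_j(a_j+1/n)\sigma_j(u)\le2\sum_ia_iEb_i(x)-Eb(x)+\eta+E\sum_ia_iu(X_i)+8\kappa d^{1/2}\|a\|.\tag{5.5}$$

Now $S(u)\le0$, because $\hat f$ is an exact leader. The vector $(a_i-1/n)$ has norm at most $\|a\|$. Therefore (5.1) and (II) give
$$\begin{aligned}E\sum_ia_iu(X_i)&\le E\sum_i(a_i-1/n)u(X_i)\\&\le E\sum_{i,j}\frac{a_i}{n}(P_iu-P_ju)+4d^{1/2}\|a\|\\&\le M\,E\sum_j(a_j+1/n)\sigma_j(u)+4d^{1/2}\|a\|.\end{aligned}$$
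On substitution in (5.5) the noise terms cancel. Letting $\eta\to0$ proves (5.4).

(ii) *Substitution is controlled by exchangeability.* On the set $A=\{\Lambda\ge K\}$ take $a_i(x)=p_i(x)/\Lambda(x)$. Then $\|a(x)\|^2\le\max_ia_i(x)\le\omega_k(x)$. Put $w=p_k/\Lambda$ on $A$ and $w=0$ elsewhere. With independent copies $X_i'$ of the $X_i$,
$$\int_A\sum_ia_i(x)Eb_i(x)\,dP_k(x)=\sum_iE\,w(X_i')b_i(X_i').\tag{5.6}$$

Let $\hat f^{(i)}$ be the value of $t_k$ when $X_i$ is replaced by $X_i'$, and let $\Delta_i(f)=f(X_i')-f(X_i)$. Since $S(\hat f)\le S(\hat f^{(i)})$,
$$b_i(X_i')\le\Delta_i(\hat f)-\Delta_i(\hat f^{(i)}).$$
Interchange $X_i$ and $X_i'$ in the contribution of the second term. It follows that (5.6) is at most $E\sup_f\sum_ic_i\Delta_i(f)$, where $c_i=w(X_i)+w(X_i')$.

The interchange fixes $c_i$ and reverses the sign of $\Delta_i$, so random signs may be inserted. By (I), the result is at most
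$$2d^{1/2}E\|c\|\le4d^{1/2}\Big(\int w^2\Lambda\,d\mu\Big)^{1/2}\le4d^{1/2}(P_k\omega_k)^{1/2}.$$
Off $A$ we have $b\le1=\omega_k$. Integrating (5.4) over $A$ now proves (5.3).

(iii) *Summation.* This is a standard potential calculation; compare [2] and [17]. For fixed $x$, the numbers $z_k=\Lambda_k(x)/K$ have increments $p_k(x)/K\le1$. Hence $\omega_k(x)\le3/(1+z)$ for $z\in[z_{k-1},z_k]$. It follows that
$$\sum_{k\le N}p_k\omega_k\le3K\log(1+\Lambda_N/K),\qquad\sum_{k\le N}p_k\omega_k^{1/2}\le2(3K\Lambda_N)^{1/2}.$$
Integrate with respect to $\mu$, using Jensen's inequality and $\int\Lambda_N\,d\mu=N$. Summing (5.3), with the Schwarz inequality for its first term, gives the first assertion.

If $\mathcal P$ has $m$ members, attach to each observation the name of its state, which the functions and the procedure ignore. Let $\mu$ be the average of the $m$ enlarged laws, so that $K=m$. Then $\omega_k$ is constant almost everywhere under $P_k$, so $(P_k\omega_k)^{1/2}=P_k(\omega_k^{1/2})$. The logarithm disappears. ∎

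THEOREM 5.1.1. *There are universal constants $c,C>0$ with the following property. For positive integers $v,B$ and $N\ge CvB\log(2vB)$, there is a finite problem satisfying* (I), (II) *and* (III) *with $d=Cv$, $M=2$ and $K=2B$, and a sequence of states, for which every exact leader procedure on $\mathcal F$ has $R_N\ge c(vBN)^{1/2}$.*

PROOF. The sample space consists of a blank symbol and the triples $(\beta,j,y)$. Here $\beta\le B$ names a block, $j\le v$ names a cell of that block, and $y=\pm1$. For each block $\beta$ and each set $J$ of its cells, let $f_{\beta,J}=\frac12+\frac12y$ on those cells and $f_{\beta,J}=\frac12$ elsewhere. The sets of cells involved have Vapnik–Chervonenkis dimension $v$, so (I) holds.

The states $P_\beta^0$ and $P_\beta^+$ produce the blank with probability $\frac12$, and otherwise a uniform cell of block $\beta$. The sign $y$ is fair under $P_\beta^0$ and equals $+1$ under $P_\beta^+$. Condition (II) follows from (5.2). For (III), let $\mu$ give mass $\frac12$ to the blank and be uniform elsewhere.

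Let $n=\lfloor N/(2B)\rfloor$ and $s=n/(2v)$. In phase $\beta=1,\dots,B$, nature uses $P_\beta^0$ for $n$ stages and then $P_\beta^+$ for $n$ stages. Any remaining stages use $P_B^0$. Compare the procedure with the constant function $\frac12\in\mathcal F$. The excess loss has mean zero under $P_\beta^0$ and is nonnegative under $P_\beta^+$.

For a given cell, let $Z$ be the sum of its signs in the first half of its phase, and let $H$ be its number of visits in the second half. For $s\ge1$ we have $EZ^2=s$ and $EZ^4\le4s^2$. Hence $EZ^-\ge s^{1/2}/4$, by symmetry and Hölder's inequality. Bernstein's inequality gives $\Pr\{Z+H<0\}\le e^{-s/5}$. If $C$ is large, then $vBe^{-s/5}\le\frac12$ and
$$E\min(Z^-,H)\ge EZ^--(se^{-s/5})^{1/2}\ge s^{1/2}/8 .$$

With probability at least $\frac12$, independently of the current phase, all cells of earlier blocks have nonnegative sums. On that event every exact leader includes all cells of the current block whose sums are negative. In the second half of the phase it therefore pays an excess of at least $\frac12\min(Z^-,H)$ on each cell. Thus $R_N\ge Bvs^{1/2}/32$. ∎

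**6. The $m\times n$ compound problem.** We return to the setting of [13]. There are states $\theta=1,\dots,m$ with densities $p_\theta$ relative to $\mu$, and actions $j=1,\dots,n$ with losses $L(\theta,j)$. The mean of $h:\mathcal X\to\mathbb R^m$ under state $\theta$ is the $\theta$th unit vector. At stage $k$, the procedure $\mathbf t^*$ takes the smallest $j$ minimizing
$$\sum_\theta\Big\{\sum_{i<k}h_\theta(X_i)\Big\}L(\theta,j)\,p_\theta(X_k).$$

Theorems 4.1 and 4.2 of [13] assume that the covariance matrix of $h$ under each state has rank $m$, or rank $m-1$ with further conditions. Our criterion indicates why neither is needed. Only states with $p_\theta(x)>0$ affect the decision at $x$. For almost every $x$ these states overlap in pairs, so (5.2) excludes noiseless matching pennies.

THEOREM 6.1. *If $E_\theta\|h\|^3<\infty$ for every $\theta$, then $\mathbf t^*$ satisfies $R_N\le cN^{1/2}$, where $c$ does not depend on $N$ or on the sequence of states.*

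PROOF. For actions $j<l$ and a point $x$, let $v\in\mathbb R^m$ have components $v_\theta=\{L(\theta,j)-L(\theta,l)\}p_\theta(x)$. Put $Y_k=\sum_\theta v_\theta h_\theta(X_k)$ and $T_k=\sum_{i\le k}Y_i$. Let $A_k$ be the event of a crossing at stage $k$, either upward ($T_{k-1}\le0<T_k$) or downward ($T_k\le0<T_{k-1}$).

Relations (4.2), (4.3) and (4.5) of [13], which use no rank condition, give
$$R_N\le\sum_{j<l}\int E\sum_{k\le N}|Y_k|[A_k]\,d\mu(x).$$
Since $\int\|v\|\,d\mu<\infty$, it suffices to bound the integrand almost everywhere by $c\|v\|N^{1/2}$. Below, $c$ may change from line to line but does not depend on $v$.

Discard the null set on which $p_\theta p_{\theta'}>0$ for some mutually singular pair. Let $\delta>0$ be the least overlap among the other pairs. Under state $\theta$, the variable $Y_k$ has mean $v_\theta$ and a standard deviation $s_\theta\le c\|v\|$. If $v_\theta v_{\theta'}\ne0$, then (5.2) gives $\delta|v_\theta-v_{\theta'}|\le s_\theta+s_{\theta'}$. So either $v_\theta\ge-s_\theta/\delta$ for all $\theta$, or $v_\theta\le s_\theta/\delta$ for all $\theta$. Assume the first alternative; for the second, interchange upward and downward crossings.

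Let stage $k$ be the $n_k$th occurrence of its state $\theta$. Write $Y_k=v_\theta+s_\theta Z_k$, with $Z_k=0$ if $s_\theta=0$. Equivalence of norms in finite dimension gives $E|Z_k|^3\le c$. If $s_\theta>0$, apply the Berry–Esseen theorem to the earlier occurrences of $\theta$, conditionally on the other observations. For every interval $U$ of length $\ell$,
$$\Pr\{T_{k-1}\in U\}\le c(1+\ell/s_\theta)n_k^{-1/2}.\tag{6.1}$$

A downward crossing requires $0<T_{k-1}\le Y_k^-\le s_\theta(\delta^{-1}+|Z_k|)$. It is impossible if $s_\theta=0$, and otherwise has probability at most $cn_k^{-1/2}$. Crossings alternate in direction, and $\sum_kn_k^{-1/2}\le2(mN)^{1/2}$. Hence $\sum_k\Pr(A_k)\le cN^{1/2}$.

Any crossing requires $|T_{k-1}|\le|Y_k|$. So (6.1) also gives
$$E\,s_\theta|Z_k|[A_k]\le cn_k^{-1/2}E\{|Z_k|(s_\theta+2|Y_k|)\}\le c\|v\|n_k^{-1/2}.$$
Since $|Y_k|\le\|v\|+s_\theta|Z_k|$, the required bound follows. ∎

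There is no conflict with the example in Section 5 of [13]. That example supplies the statistician with the exact past frequencies, which cannot be computed from its observations. In the notation of Section 2, each observation is enlarged by its state after the decision has been made, and (C₂) then fails.

**7. Comments.**

(i) The states may form any stochastic process, provided that the observations are independent with the corresponding laws given the whole process. The upper bounds follow by conditioning. This includes the empirical Bayes problem and hidden processes without stationarity or mixing. It does not include an opponent who sees the observations and can therefore predict a nonrandomized procedure.

(ii) For an exact procedure on a fixed class, $W_k-W_{k-1}=S_k(t_k)-\Phi_k\ge0$. Hence $R_N\ge-D_N$ by (2.2), and Theorems 4.1 and 5.1 also bound $|R_N|$. Under the conditions of Theorem 5.1, monotonicity and Markov's inequality along $N=2^j$ give $W_N=o(N^{1/2}\log^2N)$ almost surely.

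(iii) The necessity of (C₃) was proved with a positive tolerance and with withdrawals. We do not claim it for exact procedures on fixed classes, although the last example of Section 4 shows that it cannot simply be omitted there. The best dependence on $M$ in Theorem 5.1, and the need for its logarithm, remain undetermined.

## REFERENCES

[1] BLANCHARD, M. (2025). Agnostic smoothed online learning. *Proc. 57th ACM Symp. Theory of Computing.*

[2] BLOCK, A., RAKHLIN, A. and SHETTY, A. (2024). On the performance of empirical risk minimization with smoothed data. arXiv:2402.14987.

[3] CAPONNETTO, A. and RAKHLIN, A. (2006). Stability properties of empirical risk minimization over Donsker classes. *J. Mach. Learn. Res.* **7** 2565–2583.

[4] DEVROYE, L., LUGOSI, G. and NEU, G. (2013). Prediction by random-walk perturbation. *Proc. Conf. Learning Theory* 460–473.

[5] HANNAN, J. F. (1957). Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games* **3** 97–139. Princeton Univ. Press.

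[6] LI, Z. and TEWARI, A. (2016). Sampled fictitious play is Hannan consistent. arXiv:1610.01687.

[7] RUSSO, D. and VAN ROY, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *Adv. Neural Inform. Process. Syst.* **26**.

[8] SAMUEL, E. (1963). Asymptotic solutions of the sequential compound decision problem. *Ann. Math. Statist.* **34** 1079–1094.

[9] SHAYESTEHMANESH, H., AZAMI, S. and MEHTA, N. A. (2019). Dying experts: efficient algorithms with optimal regret bounds. *Adv. Neural Inform. Process. Syst.* **32**.

[10] SZAREK, S. J. (1976). On the best constants in the Khinchin inequality. *Studia Math.* **58** 197–208.

[11] VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

[12] VAN ERVEN, T., KOTŁOWSKI, W. and WARMUTH, M. K. (2014). Follow the leader with dropout perturbations. *Proc. Conf. Learning Theory* 949–974.

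[13] VAN RYZIN, J. (1966). The sequential compound decision problem with $m\times n$ finite loss matrix. *Ann. Math. Statist.* **37** 954–975.

[14] VAN RYZIN, J. (1966). Repetitive play in finite statistical games with unknown distributions. *Ann. Math. Statist.* **37** 976–994.

[15] VAPNIK, V. N. and CHERVONENKIS, A. YA. (1991). The necessary and sufficient conditions for consistency in the empirical risk minimization method. *Pattern Recognition and Image Analysis* **1** 283–305.

[16] VOITOVYCH, S., BLOCK, A., RAKHLIN, A. and SHETTY, A. (2026). Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499.

[17] XIE, T., FOSTER, D. J., BAI, Y., JIANG, N. and KAKADE, S. M. (2023). The role of coverage in online reinforcement learning. *Internat. Conf. Learning Representations.*
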